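# Learning Preconditioners from Optimally Few Gradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic with condition number $\kappa$ can be minimized with about $\sqrt\kappa$ gradient evaluations. Often the quadratic is badly conditioned, and one knows only that some member of a class $\mathcal F$ of preconditioners would bring its condition number down to $\kappa$. We show that the worst-case gradient complexity of this problem is
$$\sqrt\kappa+\kappa^{1/4}\sqrt{\log|\mathcal F|},$$
up to logarithmic factors. The same rate holds for linear classes, with the dimension in place of $\log|\mathcal F|$. Within this budget, our algorithm learns a preconditioner that is within a factor $1+\varepsilon$ of the best one in the class. Its descent directions are Jacobians of a proximal map, analyzed by Gaussian integration by parts. As an example, we obtain the optimal rate for least-squares regression with an unknown sparse preconditioner.

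## I. Introduction

In large-scale regression and optimization, a Hessian $A$ is usually available only through products $x\mapsto Ax$, each as costly as one gradient. Preconditioning can greatly reduce the number of products needed. A practitioner may know the form of a good preconditioner, such as sparse or banded, without knowing its entries. These must then be learned from the same products that the preconditioner is meant to save.

Most work on learning a matrix from products measures error in the Frobenius norm. There are sharp or nearly sharp bounds for sparse matrices [2], [3] and hierarchical matrices [4]. Amsel et al. [1] asked for a theory covering arbitrary hypothesis classes, with preconditioning as one motivation. They showed that about $\sqrt{\log|\mathcal F|}$ products are necessary and sufficient to compete with a finite class in the Frobenius norm. Such a guarantee does not control the small eigenvalues, so it does not produce a preconditioner.

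Less is known when the objective is the condition number. Multidimensional backtracking [6] and online scaling [7] adapt a preconditioner during gradient descent, with iteration bounds linear in the best achievable condition number $\kappa$. The closest result that we know for general classes is by Jambulapati et al. [5]. Applied to a finite class, their matrix-dictionary method uses a number of products of order $\kappa^2$ times a polynomial in $\log|\mathcal F|$ and other logarithms. For diagonal scaling, the dependence is $\kappa^{3/2}$. That method is computationally efficient and also competes with nonnegative combinations of the class. Known lower bounds include $\sqrt\kappa$ when the preconditioner is given [8], [9], and the ambient dimension when there is no structure [8]. To our knowledge, the joint dependence on $\kappa$ and the size of the class has remained open.

We determine it here. Multiplying the cost of a solve by the cost of learning suggests $\sqrt{\kappa\log|\mathcal F|}$, but the answer is the smaller quantity $\sqrt\kappa+\kappa^{1/4}\sqrt{\log|\mathcal F|}$. In particular, competing with $e^{\sqrt\kappa}$ candidates costs only logarithmic factors more than being told the best one.

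The saving comes from an asymmetry. The gradient of a smoothed condition number is a difference of two covariance matrices, one at each end of the spectrum. A sample from the top is cheap, whereas a sample from the bottom costs about $\sqrt\kappa$ products. We draw too few bottom samples to select a candidate reliably. We show that the *derivative* of a smoothed selection rule still gives a descent direction.

Several ingredients are borrowed. Relating a Jacobian to a correlation is Stein's identity [10], familiar from degrees-of-freedom calculations [11]. Removing large eigenvalues before sampling is the idea behind Hutch++ [12]. A slowly decreasing diagonal shift is used in [5], and geodesic descent on condition numbers is studied in [13]. Our lower bound uses the conditional Wishart lemma of [8].

Section II describes the problem and the algorithm. Section III states the upper and lower bounds, Section IV applies them to structured classes, and Section V concludes. The main proofs are in the Appendix.

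*Notation.* For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. For vectors, $\|x\|_A^2=x^\top Ax$. For an orthogonal projector $\Pi$ we write $\Pi^\perp=I-\Pi$. Logarithms are natural. The notation $\tilde O$ hides a fixed polynomial in $\varepsilon^{-1}\log(n\chi/\delta)$, with these parameters defined below.

## II. Problem Statement and Algorithm

**Definition 1.** For positive definite $n\times n$ matrices $A$ and $B$, let
$$\operatorname{cond}(A,B)=\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)},\qquad \operatorname{cond}(A)=\operatorname{cond}(A,I).$$
A class $\mathcal F$ of positive definite matrices *$\kappa$-preconditions* $A$ if $\operatorname{cond}(A,B^\star)\le\kappa$ for some $B^\star\in\mathcal F$.

*Remark 1.* This quantity is symmetric and unchanged by rescaling either argument. It satisfies $\operatorname{cond}(A,C)\le\operatorname{cond}(A,B)\operatorname{cond}(B,C)$.

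The learner is given $\mathcal F$, $\kappa\ge1$, $\chi\ge2$, and a failure probability $\delta\le 1/3$. The unknown matrix satisfies $I\preceq A\preceq\chi I$ and is $\kappa$-preconditioned by $\mathcal F$. A *query* returns $Ax$ for an adaptively chosen $x$. We consider two tasks.

* **Learning.** Given $\varepsilon\in(0,1]$, output $P\succ0$ with $\operatorname{cond}(A,P)\le(1+\varepsilon)\kappa$.
* **Minimization.** Given $b$ and $\zeta\in(0,1/2]$, output $x$ with $\|x-A^{-1}b\|_A\le\zeta\|A^{-1}b\|_A$.

The second task is to minimize $\frac12x^\top Ax-b^\top x$, and a query is equivalent to one gradient of this function.

Until Section IV, the class is finite. We assume $\kappa\le\chi$, since otherwise $P=I$ suffices. We also assume $\log|\mathcal F|\le n^2$, since otherwise we can afford to read $A$.

**Candidates.** Use one query to rescale each $B\in\mathcal F$ so that its first diagonal entry equals that of $A$. List the matrices $e^{i\alpha}B$, for $B\in\mathcal F$ and integers $0\le i\le\lceil\alpha^{-1}\log\kappa\rceil+2$, as $B_1,\dots,B_N$. Here $\alpha=\varepsilon/10$. Some multiple of $B^\star$ lies between $A$ and $\kappa A$, and the normalization puts the multiplier in $[1,\kappa]$. Hence there is an index $\star$ with
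$$A\preceq B_\star\preceq e^\alpha\kappa A.\tag{1}$$

**Parameters.** Set
$$\omega=1+2\log\kappa,\quad \gamma=\frac\alpha\omega,\quad \eta=\frac{\gamma}{100},\quad \beta=10^{-3}\gamma^2,\quad \xi=10^{-5}\gamma^2,$$
$$\rho=\frac{1}{\kappa^{1/4}\sqrt{\log N}},\qquad k=\Big\lceil\frac{128}\rho+32\log\frac1\xi\Big\rceil,\qquad m=\Big\lceil\frac{2304\,\rho\log N}{\gamma^2}\Big\rceil .$$
Let $p$ be the least even integer with $p\ge\alpha^{-1}\log(16n^2/(\rho\xi))$, and set
$$\theta=\frac\beta{4p},\quad \nu=\frac{\theta\beta}2,\quad T=\Big\lceil\frac1\nu\log\frac\chi{\alpha^2}\Big\rceil,\quad w=\Big\lceil\frac8{\beta^2}\log\frac{2T}\delta\Big\rceil .$$
The numbers $p$, $T$, $w$ and $1/\xi$ are all $\tilde O(1)$.

**Potential.** For $M\succ0$ define
$$\Phi(M)=\frac1p\log\big(\operatorname{tr}M^p\cdot\operatorname{tr}M^{-p}\big),\qquad W_\pm=\frac{M^{\pm p}}{\operatorname{tr}M^{\pm p}}.$$
Since $2\log n\le\alpha p$,
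$$\log\operatorname{cond}(M)\le\Phi(M)\le\log\operatorname{cond}(M)+\alpha.\tag{2}$$

**Proximal Jacobian.** Given matrices $0\preceq H_j\preceq I$ for $j\le N$, and $Z,\Xi,\Xi'\in\mathbb R^{n\times m}$, define
$$s_j(X)=\langle X,H_jX\rangle-2\langle\Xi',H_j\Xi'\rangle,\qquad \varphi(X)=\frac{\eta}{2\log N}\log\sum_{j=1}^N\exp\Big(\frac{\log N}{\eta}s_j(X)\Big).$$
The function $\varphi$ is smooth and convex. Let
$$\widehat X=\arg\min_X\ \tfrac12\|X-Z-\Xi\|_F^2+\eta\varphi(X),\qquad D=I-\big(I+\eta\nabla^2\varphi(\widehat X)\big)^{-1}.\tag{3}$$
View the $nm\times nm$ matrix $D$ as an $m\times m$ array of $n\times n$ blocks, indexed by the columns of $X$. Define $J(Z,\Xi,\Xi')$ as the average of its $m$ diagonal blocks.

> **Algorithm 1: Preconditioner learning**
>
> Start with $R=I$ and $\mu=\chi/\alpha$. Repeat $T$ times:
>
> 1. Let $M=R^\top(A+\mu I)R$. A product with $M$ costs one query. Use Lemma 1 to prepare samplers for $\mathcal N(0,\widehat W_\pm)$, where $\widehat W_\pm$ approximates $W_\pm$.
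> 2. For each $j$, form $M_j=R^\top(B_j+\mu I)R$ and
> $$H_j=\frac{(\log\lambda_{\max}(M_j))I-\log M_j}{\max\{\omega,\ \log\operatorname{cond}(M_j)\}}.$$
> 3. Let $\overline H$ be the average of $w$ independent copies of the following matrix $H$.
>    * Draw $k$ samples from $\mathcal N(0,\widehat W_+)$, with empirical second moment $\widehat\Sigma$. Let $\Pi$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $\rho/4$.
>    * Let $U=\Pi^\perp\widehat W_+\Pi^\perp$ and $V=\Pi^\perp\widehat W_-\Pi^\perp$. Draw $Z$ with independent $\mathcal N(0,V/m)$ columns, and $\Xi,\Xi'$ with independent $\mathcal N(0,U/m)$ columns.
>    * Set $H=\Pi^\perp J(Z,\Xi,\Xi')\Pi^\perp-\Pi$.
> 4. Set $R\leftarrow Re^{\theta\overline H/2}$ and $\mu\leftarrow e^{-\nu}\mu$.
>
> Return $P=(RR^\top)^{-1}$.

*Remark 2.* The output is an explicit matrix, but it need not belong to $\mathcal F$. This does not matter for minimization. If a member of $\mathcal F$ is required, take the $B$ that minimizes $\operatorname{cond}(P,B)$. By Remark 1, it satisfies $\operatorname{cond}(A,B)\le(1+\varepsilon)^2\kappa^3$. As in [1], we count only queries, and the computation enumerates the class. We have not optimized the powers hidden in $\tilde O$.

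## III. Theoretical Analysis

### A. Separating Two Covariances

To decrease $\Phi$, we need a bounded matrix that is positively correlated with $W_--W_+$. While $\Phi$ is large, one of the $H_j$ has this property, but we do not know which. The next theorem constructs a substitute.

**Theorem 1.** *Let $U,V\succeq0$ have trace at most $2$, and suppose $\|U\|\le\rho$. Let $Z,\Xi,\Xi'$ be independent and distributed as in step 3. For any fixed matrices $0\preceq H_j\preceq I$, the matrix $J=J(Z,\Xi,\Xi')$ satisfies $0\preceq J\preceq I$ and*
$$\mathbb E\langle V-U,J\rangle\ \ge\ \eta\Big(\max_j\langle V-U,H_j\rangle-12\sqrt{\frac{\rho\log N}m}-21\eta\Big).$$

The theorem requires small eigenvalues for $U$ only. Without such a bound on $V$, the empirical scores $\langle Z,H_jZ\rangle$ need not be uniformly close to their means. We can make $\|U\|\le\rho$ with about $1/\rho$ cheap samples, after which about $\rho\log N$ expensive samples suffice. Balancing $1/\rho$ against $\sqrt\kappa\,\rho\log N$ gives the exponent $1/4$.

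### B. Query Guarantee

**Theorem 2.** *Algorithm 1 makes*
$$\tilde O\big(\sqrt\kappa+\kappa^{1/4}\sqrt{\log|\mathcal F|}\big)\tag{4}$$
*queries. With probability at least $1-\delta$, its output satisfies $\operatorname{cond}(A,P)\le(1+\varepsilon)\kappa$.*

*Remark 3.* The best value $\kappa^\star=\min_{B\in\mathcal F}\operatorname{cond}(A,B)$ need not be known. Try $\kappa=(1+\varepsilon)^i$ for $i=0,1,\dots$, dividing $\delta$ among the $\tilde O(1)$ trials. Randomized Lanczos [17] estimates both extreme eigenvalues of $P^{-1/2}AP^{-1/2}$ to additive error $c\varepsilon\lambda_{\max}/\kappa$ with $\tilde O(\sqrt\kappa)$ queries, for any fixed $c>0$. This distinguishes $\operatorname{cond}(A,P)\le(1+\varepsilon)\kappa$ from $\operatorname{cond}(A,P)>(1+\varepsilon)^2\kappa$. The first accepted output has condition number at most $(1+\varepsilon)^3\kappa^\star$, and the total cost is (4) with $\kappa=\kappa^\star$.

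**Corollary 1.** *Minimization can be solved with probability at least $1-\delta$ using*
$$\tilde O\big(\sqrt\kappa+\kappa^{1/4}\sqrt{\log|\mathcal F|}\big)+O\big(\sqrt\kappa\log(1/\zeta)\big)$$
*queries.*

*Proof.* Apply Theorem 2 with $\varepsilon=1$. Preconditioned conjugate gradients then reaches relative error $\zeta$ in $O(\sqrt{\operatorname{cond}(A,P)}\log(1/\zeta))$ iterations, each using one query [16]. ∎

### C. Matching Lower Bound

**Theorem 3.** *There are universal constants $c,\kappa_0>0$ such that the following holds for every $\kappa\ge\kappa_0$ and integer $q\ge1$. There exist $n\le\sqrt\kappa+\kappa^{1/4}\sqrt q$ and a class $\mathcal F$ of at most $n^{7q}$ matrices, contained in a linear space of dimension at most $q$, for which minimization requires*
$$c\big(\sqrt\kappa+\kappa^{1/4}\sqrt q\big)$$
*queries. This holds for adaptive randomized algorithms, with $\chi=n^3$, $b=e_1$, $\zeta=1/2$ and $\delta=1/3$. When $q<\sqrt\kappa$, one can take $\mathcal F=\{I\}$.*

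Given $\Lambda\ge1$, take $q=\max\{1,\lfloor\Lambda/(7\log(\kappa\Lambda))\rfloor\}$. We obtain a class with $\log|\mathcal F|\le\Lambda$ that requires
$$\Omega\Big(\sqrt\kappa+\kappa^{1/4}\sqrt{\Lambda/\log(\kappa\Lambda)}\Big)$$
queries. Thus Corollary 1 is optimal up to logarithmic factors for every class size and every $\kappa\ge\kappa_0$.

The bound also applies to learning. A preconditioner with condition number $K$ gives accuracy $\zeta=1/2$ after $O(\sqrt K)$ more queries. Learning one therefore needs $\Omega(\kappa^{1/4}\sqrt q)$ queries whenever $K\le c'\sqrt\kappa\,q$, for a small universal $c'$. This includes $K=2\kappa$ once $q$ exceeds a constant multiple of $\sqrt\kappa$. Hence Theorem 2 is optimal, up to logarithmic factors, in the regime where its second term dominates.

## IV. Application in Least-Squares Regression

The loss $\frac12\|Xx-y\|_2^2$ has Hessian $A=X^\top X$, and each query costs one pass over the data. Preconditioner classes used for this problem are usually infinite, so we first reduce them to finite ones.

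### A. Discretizing Structured Classes

Let $\mathcal S$ be a union of $N_0$ linear spaces of $n\times n$ matrices, each of dimension at most $q$. Call $\mathcal F$ *generated by $\mathcal S$* if it is one of the following:

* the positive definite matrices in $\mathcal S$;
* the matrices $G^\top G$ with $G\in\mathcal S$ invertible;
* the inverses of the matrices in either of these classes.

**Corollary 2.** *If $\mathcal F$ is generated by $\mathcal S$, the query bounds of Theorem 2 and Corollary 1 hold with $q+\log N_0$ in place of $\log|\mathcal F|$.*

*Proof.* By Remark 1, $\operatorname{cond}(B^\star)\le\kappa\chi$. The element of $\mathcal S$ that represents $B^\star$ can therefore be rescaled to have singular values in $[1,\kappa\chi]$. In each of the $N_0$ spaces, the representing elements with this property have an $\varepsilon'$-net in operator norm of size at most $(3\kappa\chi/\varepsilon')^q$. The matrix $B'$ represented by the nearest net point satisfies
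$$\operatorname{cond}(B^\star,B')\le\Big(\frac{1+\varepsilon'}{1-\varepsilon'}\Big)^2 .$$
Apply Theorem 2 to the resulting finite class, with $\varepsilon'$ and the accuracy both small constant multiples of $\varepsilon$. ∎

### B. Gradient Complexity with a Sparse Preconditioner

Suppose some preconditioner achieves condition number $\kappa$, and that it, its inverse, or its Cholesky factor has at most $s$ nonzero entries in unknown positions. Then $q\le s$ and $\log N_0\le2s\log n$. By Corollary 2, the regression problem can be solved with
$$\tilde O\big(\sqrt\kappa+\kappa^{1/4}\sqrt s\big)+O\big(\sqrt\kappa\log(1/\zeta)\big)$$
gradients.

For $q\ge\sqrt\kappa$, the class constructed for Theorem 3 has a fixed sparsity pattern with at most $3q$ nonzero entries. So for sparse preconditioners with $s\ge3\lceil\sqrt\kappa\rceil$, this rate is optimal up to logarithmic factors, even if the pattern is revealed. The bound is a worst case over classes, and particular classes may be easier.

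## V. Conclusion

Up to logarithmic factors, minimizing a quadratic with an unknown preconditioner from a class $\mathcal F$ takes $\sqrt\kappa+\kappa^{1/4}\sqrt{\log|\mathcal F|}$ gradients. The same budget suffices to learn a preconditioner that is nearly as good as the best in the class. Two questions remain. One is whether this query bound can be attained for linear classes in time polynomial in $n$ and $q$. The other is what the rate becomes for non-quadratic objectives, where one preconditioner must serve many Hessians.

## Appendix: Proofs

**Proof of Theorem 1.** Put $Y=Z+\Xi$ and $\Delta(Y)=Y-\widehat X$. For fixed $\Xi'$, the optimality condition in (3) is $Y=\widehat X+\eta\nabla\varphi(\widehat X)$. Hence $\Delta$ is smooth and has Jacobian $D$. Convexity of $\varphi$ gives $0\preceq D\preceq I$, so $0\preceq J\preceq I$.

Gaussian integration by parts in each column gives $\mathbb E\langle Z,\Delta\rangle=\mathbb E\langle V,J\rangle$ and $\mathbb E\langle\Xi,\Delta\rangle=\mathbb E\langle U,J\rangle$. Therefore
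$$\mathbb E\langle V-U,J\rangle=\mathbb E\langle Z-\Xi,\Delta\rangle.\tag{5}$$

We bound the right side pointwise. Let $\pi_j\propto\exp(s_j(\widehat X)\log N/\eta)$ be probability weights, and put $H_\pi=\sum_j\pi_jH_j$. Then $\Delta=\eta H_\pi\widehat X$ and $\widehat X=(I+\eta H_\pi)^{-1}Y$. Consequently $\|\widehat X\|_F\le\|Y\|_F$ and $\|\Delta\|_F\le\eta\|Y\|_F$. Define
$$g_j=\langle Z,H_jZ\rangle-\langle\Xi,H_j\Xi\rangle=\langle Z-\Xi,H_jY\rangle .$$
Since $\Delta=\eta H_\pi(Y-\Delta)$,
$$\eta^{-1}\langle Z-\Xi,\Delta\rangle\ge\sum_j\pi_jg_j-\eta\|Z-\Xi\|_F\|Y\|_F.\tag{6}$$

Fix an index $i$ maximizing $\langle V-U,H_i\rangle$. The entropy of $\pi$ is at most $\log N$, so $\sum_j\pi_js_j(\widehat X)\ge s_i(\widehat X)-\eta$. Also $|s_j(\widehat X)-s_j(Y)|\le2\eta\|Y\|_F^2$ for every $j$. Expanding the square gives $s_j(Y)=g_j+e_j$, where
$$e_j=2\langle H_jZ,\Xi\rangle+2\langle H_j(\Xi+\Xi'),\Xi-\Xi'\rangle .$$
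Together, these facts give
$$\sum_j\pi_jg_j\ge g_i+e_i-\max_je_j-4\eta\|Y\|_F^2-\eta.\tag{7}$$

Given $Z$, each $\langle H_jZ,\Xi\rangle$ is a centered Gaussian with variance at most $\rho\|Z\|_F^2/m$. The matrices $\Xi+\Xi'$ and $\Xi-\Xi'$ are independent. Given the former, the second inner product in $e_j$ is a centered Gaussian with variance at most $2\rho\|\Xi+\Xi'\|_F^2/m$.

The expected maximum of $N$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$. Since $\mathbb E\|Z\|_F^2\le2$ and $\mathbb E\|\Xi+\Xi'\|_F^2\le4$, we get
$$\mathbb E\max_je_j\le(4+8)\sqrt{\rho\log N/m}.$$
Finally, $\mathbb Eg_i=\langle V-U,H_i\rangle$, $\mathbb Ee_i=0$, and $\mathbb E\|Y\|_F^2=\mathbb E\|Z-\Xi\|_F^2\le4$. Take expectations in (6) and (7), and substitute into (5). ∎

**Lemma 1 (Sampling).** *Suppose $\operatorname{cond}(M)\le2\kappa$. With $\tilde O(\sqrt\kappa)$ products with $M$, one can find polynomials $\psi_+$ of degree $\tilde O(1)$ and $\psi_-$ of degree $\tilde O(\sqrt\kappa)$ such that, with probability at least $1-\delta/(2T)$, the matrices $\widehat W_\pm=\psi_\pm(M)^2$ satisfy*
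$$(1-\xi)W_\pm\preceq\widehat W_\pm\preceq(1+\xi)W_\pm.\tag{8}$$
*For standard Gaussian $g$, the vector $\psi_\pm(M)g$ is an exact sample from $\mathcal N(0,\widehat W_\pm)$.*

*Proof.* For $S\succeq0$, the average of $O(\xi^{-2}\log(1/\delta'))$ independent copies of $g^\top Sg$ is within a factor $1\pm\xi/10$ of $\operatorname{tr}S$ with probability $1-\delta'$ [15]. We use this twice, with $\delta'=\delta/(4T)$.

First estimate $\operatorname{tr}M^p$ by $t_+$, and put $\psi_+(x)=x^{p/2}/\sqrt{t_+}$. The number $\sigma=t_+^{1/p}$ is within a factor $2$ of $\lambda_{\max}(M)$. The spectrum of $M$ therefore lies in $[\sigma/(4\kappa),2\sigma]$.

Chebyshev approximation [16] gives a polynomial $u$ of degree $O(\sqrt\kappa\log(p/\xi))$ with $|xu(x)-1|\le\xi/(10p)$ on this interval. Then $u(M)^p$ is within a factor $1\pm\xi/9$ of $M^{-p}$. Estimate its trace by $t_-$, and put $\psi_-=u^{p/2}/\sqrt{t_-}$. Multiplying the error factors gives (8). ∎

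**Lemma 2 (Descent direction).** *Suppose that (8) holds in some iteration, and that*
$$\log\kappa+3\alpha\le\Phi(M)\le\log\kappa+4\alpha .$$
*Then each copy of $H$ in step 3 satisfies $\mathbb E\langle W_--W_+,H\rangle\ge2\beta$.*

*Proof.* We first show that $H_\star$ separates $W_-$ from $W_+$. By (1), $M\preceq M_\star\preceq e^\alpha\kappa M$. Thus $\log\operatorname{cond}(M_\star)\le2\log\kappa+5\alpha\le\omega$. Operator monotonicity of the logarithm [14] gives
$$\log M\preceq\log M_\star\preceq\log M+(\alpha+\log\kappa)I .$$
The entropies $-\langle W_\pm,\log W_\pm\rangle$ are at most $\log n$, so
$$\langle W_+-W_-,\log M\rangle\ge\Phi(M)-\frac{2\log n}p\ge\Phi(M)-\alpha .$$
Because $W_+$ and $W_-$ both have trace one,
$$\langle W_--W_+,H_\star\rangle=\frac{\langle W_+-W_-,\log M_\star\rangle}\omega\ge\frac{\Phi(M)-2\alpha-\log\kappa}\omega\ge\gamma.\tag{9}$$

Next we bound $\|U\|$. Let $G$ be a $k\times n$ standard Gaussian matrix, and let $\mathcal U$ be a set of unit vectors. Gordon's inequality [18] states that, with probability at least $1-e^{-t^2/2}$,
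$$\inf_{v\in\mathcal U}\|Gv\|_2\ge\sqrt{k-1}-\mathbb E\sup_{v\in\mathcal U}g^\top v-t .$$
Take $\mathcal U$ to consist of the normalizations of $\widehat W_+^{1/2}u$, over unit vectors $u$ with $u^\top\widehat W_+u\ge\rho$. The expected supremum is at most $\sqrt{2/\rho}\le\sqrt k/8$. With $t=\sqrt k/4$, the infimum is at least $\sqrt k/2$, except with probability $e^{-k/32}\le\xi$. On this event every such $u$ satisfies $u^\top\widehat\Sigma u\ge\rho/4$, so none lies in the range of $\Pi^\perp$. Hence $\|U\|\le\rho$ with probability at least $1-\xi$.

Now put $h_\pm=\langle\widehat W_\pm,\Pi\rangle$. Since $\Pi\preceq4\widehat\Sigma/\rho$,
$$\mathbb Eh_-\le\frac4\rho\langle\widehat W_-,\widehat W_+\rangle\le\frac{16}\rho\langle W_-,W_+\rangle=\frac{16n}\rho e^{-p\Phi(M)}\le\xi.\tag{10}$$
Write $H_\star-\Pi^\perp H_\star\Pi^\perp=\Pi H_\star+\Pi^\perp H_\star\Pi$. By Cauchy–Schwarz, each term on the right has inner product at most $\sqrt{2h_\pm}$ in absolute value with $\widehat W_\pm$. Thus (8) and (9) imply
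$$\langle V-U,H_\star\rangle\ge\gamma-2\xi-3\sqrt{h_+}-3\sqrt{h_-}.$$

The definition of $H$ gives
$$\langle\widehat W_--\widehat W_+,H\rangle=\langle V-U,J\rangle+h_+-h_- .$$
Condition on a projector $\Pi$ for which $\|U\|\le\rho$. Our parameters satisfy $2\xi\le\gamma/4$ and $12\sqrt{\rho\log N/m}\le\gamma/4$. Theorem 1 and the inequality $3\eta\sqrt h\le h+9\eta^2/4$ give
$$\begin{aligned}\mathbb E\big[\langle\widehat W_--\widehat W_+,H\rangle\mid\Pi\big]&\ge\eta\big(\gamma/2-21\eta-3\sqrt{h_+}-3\sqrt{h_-}\big)+h_+-h_-\\&\ge\eta(\gamma/2-25.5\eta)-2h_-\\&=0.00245\gamma^2-2h_- .\end{aligned}$$
For any other $\Pi$, the inner product is at least $-4$, because $\|H\|\le1$. Replacing $\widehat W_\pm$ by $W_\pm$ changes it by at most $2\xi$. Averaging over $\Pi$ and using (10),
$$\mathbb E\langle W_--W_+,H\rangle\ge0.00245\gamma^2-9\xi\ge2\beta.\qquad∎$$

**Proof of Theorem 2.** We show by induction that
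$$\Phi(M)\le\log\kappa+4\alpha,\tag{11}$$
with failure probability at most $\delta/T$ per iteration. Initially $\operatorname{cond}(M)\le1+\alpha$, so (11) follows from (2).

Suppose (11) holds at the start of an iteration. Then $\operatorname{cond}(M)\le2\kappa$, and Lemma 1 applies. The update of $R$ replaces $M$ by $M'=e^{\theta\overline H/2}Me^{\theta\overline H/2}$.

The Lieb–Thirring inequality [14] states that $\operatorname{tr}(EME)^p\le\operatorname{tr}(M^pE^{2p})$ for $E,M\succ0$. Applied to $M'$ and its inverse, it gives
$$\operatorname{tr}(M')^{\pm p}\le\operatorname{tr}\big(M^{\pm p}e^{\pm p\theta\overline H}\big).$$
We have $\|\overline H\|\le1$ and $p\theta\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\Phi(M')\le\Phi(M)-\theta\langle W_--W_+,\overline H\rangle+2p\theta^2 .$$
Decreasing $\mu$ then produces $M''$ with $e^{-\nu}M'\preceq M''\preceq M'$. By monotonicity of eigenvalues, this raises $\Phi$ by at most $\nu$. Since $2p\theta^2+\nu=\theta\beta$,
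$$\Phi(M'')\le\Phi(M)-\theta\big(\langle W_--W_+,\overline H\rangle-\beta\big).\tag{12}$$

If $\Phi(M)<\log\kappa+3\alpha$, the increase in (12) is at most $3\theta\le\alpha$, so (11) persists. Otherwise Lemma 2 applies. The $w$ inner products being averaged are independent and lie in $[-2,2]$. By Hoeffding's inequality, their average is at least $\beta$, except with probability $e^{-w\beta^2/8}\le\delta/(2T)$. When it is, $\Phi$ does not increase. This completes the induction.

At termination $\mu\le\alpha$, so $A\preceq A+\mu I\preceq e^\alpha A$. Therefore $\operatorname{cond}(A,P)\le e^{5\alpha}\kappa\le(1+\varepsilon)\kappa$.

Each copy of $H$ uses $k+2m$ samples from $\mathcal N(0,\widehat W_+)$ and $m$ samples from $\mathcal N(0,\widehat W_-)$. By Lemma 1, its cost is
$$\tilde O\big(1/\rho+\sqrt\kappa\,(1+\rho\log N)\big)=\tilde O\big(\sqrt\kappa+\kappa^{1/4}\sqrt{\log N}\big).$$
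There are $Tw=\tilde O(1)$ copies and $T$ calls to Lemma 1. Since $\log N=\log|\mathcal F|+\tilde O(1)$, the total is (4). ∎

**Proof of Theorem 3.** Let $A=G^\top G$, where $G$ is an $n\times n$ standard Gaussian matrix. We use three published facts.

* **(F1)** [19] As $n\to\infty$, $\Pr(n\lambda_{\min}(A)\le x)\to1-e^{-x/2-\sqrt x}$.
* **(F2)** [20, Proposition 10.2] If $G_1$ is an $n\times(n-r)$ standard Gaussian matrix and $2\le r\le n-2$, then $\mathbb E\|G_1^\dagger\|\le e\sqrt n/r$.
* **(F3)** [8, Lemma 3.4] After $t<n$ adaptive orthonormal queries to $A$, let $S$ be the Schur complement obtained by eliminating the span of the queries. Then $S$ is independent of the queries and answers. It is distributed as $\widetilde G^\top\widetilde G$, where $\widetilde G$ is $(n-t)\times(n-t)$ and standard Gaussian.

*The class.* For $2\le r\le n-2$, let $A_{11}$ be the leading $(n-r)\times(n-r)$ block of $A$. Use (F1), (F2) with Markov's inequality, and the standard bound $\Pr(\|G\|>3\sqrt n)\le e^{-n/2}$. They give a universal $a>0$ such that, for all large $n$ and each such $r$, the event
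$$\|A\|\le9n,\qquad\lambda_{\min}(A)\ge a/n,\qquad\lambda_{\min}(A_{11})\ge ar^2/n\tag{13}$$
has probability at least $0.999$. On this event, $(n/a)A$ has spectrum in $[1,n^3]$. This known rescaling does not affect the task, so we suppress it.

Set
$$n=\big\lfloor c_1\max\{\sqrt\kappa,\kappa^{1/4}\sqrt q\}\big\rfloor,\qquad r=\max\big\{2,\big\lceil n\sqrt{27/(a\kappa)}\,\big\rceil\big\}.$$
Choose $c_1$ small in terms of $a$. Then choose $\kappa_0$ large, so that $n$ is large and $r\le n-2$.

If $q<\sqrt\kappa$, take $\mathcal F=\{I\}$. On (13), $\operatorname{cond}(A)\le9n^2/a\le\kappa$.

If $q\ge\sqrt\kappa$, let $\mathcal L$ be the space of symmetric matrices whose leading $(n-r)\times(n-r)$ block is a multiple of the identity. Then
$$\dim\mathcal L\le1+rn\le1+2c_1q+c_1^2q\sqrt{27/a}\le q,$$
and its members have at most $3rn\le3q$ nonzero entries. Block elimination gives
$$A=L^\top\begin{pmatrix}A_{11}&0\\0&S_0\end{pmatrix}L,\qquad L=\begin{pmatrix}I&A_{11}^{-1}A_{12}\\0&I\end{pmatrix}.$$
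Replace $A_{11}$ in the middle factor by $\lambda_{\min}(A_{11})I$, and call the resulting product $B$. Then $B\in\mathcal L$ and $B\preceq A\preceq\operatorname{cond}(A_{11})B$.

On (13), we have $\operatorname{cond}(A_{11})\le9n^2/(ar^2)\le\kappa/3$, and the spectrum of $B$ lies in $[a^2/(9n^3),9n]$. Round the entries of $B$ to multiples of $n^{-5}$. The result $B'$ lies in $\mathcal L$ and satisfies $\|B-B'\|\le n^{-4}$, so $\operatorname{cond}(B,B')\le3$ for large $n$. Let $\mathcal F$ consist of the positive definite members of $\mathcal L$ whose entries are multiples of $n^{-5}$ in $[-9n,9n]$. Then $|\mathcal F|\le n^{7q}$.

In both cases, $\mathcal F$ $\kappa$-preconditions $A$ on the event (13).

*Reduction to estimation.* Suppose an algorithm solves minimization with $Q$ queries. Run it independently seven times, stopping each run after at most $Q$ queries, and query its outputs $x_1,\dots,x_7$. Put
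$$v=b^\top A^{-1}b,\qquad\widehat v=\max_i\big(2b^\top x_i-x_i^\top Ax_i\big)=v-\min_i\|x_i-A^{-1}b\|_A^2 .$$
We always have $\widehat v\le v$. A successful run gives $\widehat v\ge3v/4$, so
$$\Pr(\widehat v<3v/4)\le0.001+3^{-7}<0.002.\tag{14}$$

*Hardness of estimation.* Assume $7(Q+1)\le\lfloor n/2\rfloor$. Orthonormalize the queries, and pad them to exactly $\lfloor n/2\rfloor$. Apply (F3) conditionally on the algorithm's random choices. Since $S^{-1}$ is a compression of $A^{-1}$, we have $\lambda_{\min}(A)\le\lambda_{\min}(S)$. Let $u$ be a unit eigenvector for $\lambda_{\min}(A)$, and define
$$E_1=\{\widehat v\le100\},\qquad E_2=\{\lambda_{\min}(S)\le10^{-4}/n\},$$
$$E_3=\{\lambda_{\min}(A)\le10^{-4}/n\ \text{ and }\ (u^\top b)^2<0.02/n\}.$$

Because $b=e_1$, the number $1/v$ is the squared distance from the first column of $G$ to the span of the others. It is therefore distributed as the square of a standard Gaussian. Hence $\Pr(E_1)\ge\Pr(v\le100)\ge0.9$.

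By (F3), $E_2$ is independent of $E_1$. By (F1) in dimension $\lceil n/2\rceil$, we have $\Pr(E_2)\ge0.007$ for large $n$.

Up to sign, $u$ is uniform on the sphere and independent of the eigenvalues. Thus $\Pr(E_3)$ converges to $(1-e^{-0.01005})\Pr(g^2<0.02)$, where $g$ is a standard Gaussian. This limit is below $0.0012$, so $\Pr(E_3)\le0.002$ for large $n$.

On $(E_1\cap E_2)\setminus E_3$, we have $v\ge(u^\top b)^2/\lambda_{\min}(A)\ge200$ and $\widehat v\le100$. This event has probability at least $0.9\cdot0.007-0.002>0.004$, contradicting (14). Therefore $7(Q+1)>\lfloor n/2\rfloor$, which proves the theorem. ∎
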